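\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pbr}{p^{\mathrm{br}}}

\title{A Counterexample and Two Repairs for the Patience Threshold in
Restaking-Based Verifiable Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counterexample and Two Repairs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Main Theorem of Shang, Yu and Chen (arXiv:2608.09055) states that adaptive
audits, reputation-weighted slashing and vesting deter stationary cheating by
every inference provider whose discount factor exceeds an explicit threshold.
We cannot give a simpler proof of this theorem, because it is false. A provider
who always cheats saves $\Delta$ per round and loses at most its stake $S$ in
total, so it profits at every discount factor above $1-\Delta/S$. Refilling the
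stake does not rescue the stated threshold. We give short proofs of two
replacements, each for a modified protocol with error-free audits and a single
provider identity. If the stake is refilled after every slash and the audit
probability never saturates, a threshold against stationary deviations exists
exactly when the steady-state penalty exceeds the saving at the lowest cheating
rate considered. If a detected provider is suspended and a withdrawing provider
stops serving, one inequality is necessary and sufficient for honesty to be
optimal against all strategies. The latter is an instance of the classical
no-shirking condition.
\end{abstract}

\section{Introduction}

In restaking-based verifiable inference, a provider locks collateral and is paid
to run a specified model. It can save money by secretly running a cheaper one.
The protocol re-executes a random sample of queries and confiscates part of the
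collateral when it finds a substitution. Shang, Yu and Chen~\cite{syc} observed
that this deterrent weakens with use: each slash shrinks the base of the next
slash, while the saving stays the same.

To counter this, they propose a mechanism that audits suspicious providers more
often, slashes repeat offenders at a higher rate, and delays withdrawals. Their
Main Theorem~\cite[Thm.~3]{syc} asserts that the mechanism deters stationary
cheating whenever the discount factor $\delta$ is at least a threshold
$\delta^*<1$.

We set out to simplify the proof of that theorem and found that the statement is
false. All the new penalties are paid from the same finite stake, so the
weakness identified in~\cite{syc} also affects the proposed remedy. This paper
therefore gives a disproof and corrected statements in place of a new proof. We
work in the model of~\cite{syc}, with error-free audits and one provider
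identity.

\begin{itemize}
\item We show that the Main Theorem fails for every admissible parameter vector
(Theorem~\ref{thm:false}). Moreover, whenever its threshold equation has a
solution at an admissible cheating rate, that rate is profitable at
\emph{every} discount factor, even if the stake is refilled. At the calibration
for which~\cite{syc} reports $\delta^*=0.9322$, always cheating beats honesty by
at least $23.5\%$ at $\delta=0.95$.
\item For the same mechanism with a refilled stake, we give an explicit
sufficient condition against stationary deviations
(Theorem~\ref{thm:stationary}). When the audit probability never saturates, we
determine exactly when a threshold exists.
\item When detection suspends the provider and withdrawal ends service, we give
the exact condition against all strategies (Theorem~\ref{thm:all}). With
refilling added, and a saving no larger than the reward, the threshold equation
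of~\cite{syc} becomes a valid sufficient condition once it is evaluated at the
baseline audit and slashing rates (Corollary~\ref{cor:equation}).
\end{itemize}

Each proof is a direct count of discounted payments. None uses concavity, a
first-order condition, or any lemma of~\cite{syc}.

\section{Background and Related Work}

Setting fines and random checks to discipline outsourced computation goes back
at least to Belenkiy et al.~\cite{belenkiy}. The observation that proportional
slashing erodes its own base is taken from~\cite[Sect.~4]{syc}, and the first
half of our disproof applies it to the mechanism of that paper. We know of no
earlier correction of the Main Theorem.

The ideas behind our repairs are not new. Becker and Stigler~\cite{becker} deter
misconduct with a bond and the loss of future pay. Shapiro and
Stiglitz~\cite{shapiro} derive the no-shirking condition for a worker who risks
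a spell of unemployment. Harrington~\cite{harrington} studies history-dependent
inspection under bounded fines. The case of full slashing followed by ejection
is noted in~\cite[Remark~3]{syc}. For AI inference, Lin and Zhang~\cite{lin} use
a bond and pending earnings as collateral in an undiscounted model.

The closest work is that of Qazi~\cite{qazi}, whose providers must replenish
their stake before serving again and who lose rewards on a probation ladder.
Under monitoring, participation and re-entry assumptions, he shows that
compliance is sequentially optimal exactly when the slash plus the discounted
continuation loss covers the gain divided by the detection gap. We borrow the
replenishment rule. Theorem~\ref{thm:all} is the same principle, worked out for
the state variables of~\cite{syc} and extended to a stake that may decay. Our
contributions are the disproof, the stationary threshold of
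Theorem~\ref{thm:stationary}, and this evaluation.

\section{Model and Definitions}

\subsection{The Protocol}

We restate the protocol of~\cite[Sect.~5]{syc}. Its parameters are a stake
$S>0$, a reward $r>0$, a saving $\Delta>0$, constants
$c_0,\beta,\lambda,\pi_0\in(0,1)$, a lowest cheating rate $\pl\in(0,1]$, a
vesting period of $\tau\ge1$ rounds, and slashing weights
$\alpha_0,\alpha_1\ge0$ with $\alpha:=\alpha_0+\alpha_1\le1$.

Before round $t=0,1,\dots$ the public state consists of the stake $S_t$, a
suspicion score $s_t$ and a reputation posterior $\rho_t$. Initially these are
$S$, $0$ and $\pi_0$. The audit probability and the potential slash are
\[
c_t=\min\{1,c_0+\beta s_t\},\qquad \ell_t=(\alpha_0+\alpha_1\rho_t)S_t .
\]
The provider privately chooses $X_t=1$ (cheat) or $X_t=0$ (be honest). Given the
past, the audit is independent of this choice. Put $D_t=1$ if the provider
cheats and is audited, and $D_t=0$ otherwise. The round pays
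\begin{equation}\label{eq:payoff}
u_t=r+\Delta X_t-D_t\ell_t .
\end{equation}
A public signal $z_t\in[0,1]$ is observed, and
\[
S_{t+1}=S_t-D_t\ell_t,\qquad s_{t+1}=(1-\lambda)s_t+\lambda z_t .
\]
A detection sets the posterior to $1$, where it stays. Before that, a clean
audit multiplies the odds $\rho_t/(1-\rho_t)$ by $1-\pl$, and an unaudited round
leaves them unchanged. If the posterior is instead updated before the slash is
computed, one obtains the special case with weights $(\alpha,0)$.

After a withdrawal request, the slashable balance falls linearly to zero over
$\tau$ rounds. The deviations in Section~\ref{sec:gap} never request withdrawal,
so vesting does not affect their payoffs.

\subsection{Incentive Compatibility}

The provider maximizes $\E\sum_t\delta^tu_t$, where $\delta\in(0,1)$. The
\emph{gain} of a strategy at a history is its continuation payoff minus that of
permanent honesty. The strategy is \emph{profitable} there if its gain is
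strictly positive. The \emph{stationary deviation of rate $p$} never withdraws
and cheats with probability $p$ in each round, independently of the past.

\begin{definition}
A protocol is \emph{subgame-perfect incentive compatible} (SPIC) against a class
of strategies if no strategy in the class is profitable at any history that play
can reach. ``Against stationary deviations'' refers to the rates $p\in[\pl,1]$.
\end{definition}

We keep the reduced-form signal model of~\cite{syc}. If the provider follows
rate $p$ from some history on, each subsequent signal has conditional mean
$\mu(p)$, where $\mu(0)=0$ and $\mu$ is strictly increasing. For example,
$z_t=X_t$ gives $\mu(p)=p$. Counting time from that history,
\begin{equation}\label{eq:score}
\E s_t=(1-\lambda)^ts_0+\bigl(1-(1-\lambda)^t\bigr)\mu(p).
\end{equation}
Since $z_t\ge0$ and $\mu(0)=0$, honest play gives $z_t=0$ almost surely.

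\subsection{The Claimed Threshold}

Let $\bar\rho(p)$ be the steady-state posterior under rate $p>0$. Each round
brings a detection with conditional probability at least $pc_0$, so the
posterior is absorbed at $1$ almost surely and $\bar\rho(p)=1$. The steady-state
penalty rate $(c_0+\beta\mu(p))(\alpha_0+\alpha_1\bar\rho(p))$ used
in~\cite{syc} is therefore
\[
h(p)=\alpha\bigl(c_0+\beta\mu(p)\bigr).
\]
Write $A_n(\delta)=\delta+\delta^2+\dots+\delta^n$, with $A_0=0$.

\begin{claim}[{Main Theorem of \cite{syc}}]
Suppose that $\mu$ and $\bar\rho$ are concave and increasing, with $\mu'>0$. Let
$\pbr$ be the best-response rate, characterized by
\begin{equation}\label{eq:foc}
\Delta=\bigl(h(\pbr)+\pbr h'(\pbr)\bigr)S ,
\end{equation}
or by its one-sided form at an endpoint. Then
\begin{equation}\label{eq:claimed}
\Delta=h(\pbr)\,S\,\bigl(1+h(\pbr)A_\tau(\delta^*)\bigr)
\end{equation}
has a unique solution $\delta^*\in(0,1)$, and the protocol is SPIC against
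stationary deviations for every $\delta\ge\delta^*$.
\end{claim}

Equations~\eqref{eq:foc} and~\eqref{eq:claimed} are (16) and (15) of~\cite{syc},
which also asserts comparative statics for $\delta^*$.

The disproof does not hinge on how $\bar\rho$ is interpreted. We read
``increasing'' weakly for $\bar\rho$. Read strictly, the hypothesis holds only
for $\pl=1$, a case we also cover. The numerical work of~\cite{syc} substitutes
$\bar\rho(p)=p$. This affects neither Theorem~\ref{thm:false}(a) nor our two
examples, which have $\pbr=1$ and $\alpha_1=0$ respectively.

\section{The Gap in the Main Theorem}\label{sec:gap}

\subsection{Two Profitable Deviations}

\begin{lemma}\label{lem:budget}
At a history with stake $S'$, always cheating gains at least
$\Delta/(1-\delta)-S'$.
\end{lemma}
\begin{proof}
The savings are worth $\Delta/(1-\delta)$ and the rewards are unchanged. All
slashes come out of the stake, so even without discounting they sum to at most
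$S'$. \qed
\end{proof}

The proof in~\cite{syc} holds the stake fixed at $S$. To cover that reading, we
also consider the protocol \emph{with refilling}, in which $S_t=S$ in every
round.

\begin{lemma}\label{lem:rate}
Let $p\in(0,1]$ and $h(p)S\le\Delta$. With or without refilling, rate $p$ played
from the start gains at least $p(\Delta-h(p)S)$ in expectation in every round,
and it is profitable for every $\delta$.
\end{lemma}
\begin{proof}
We have $\ell_t\le\alpha S$, and $\E s_t\le\mu(p)$ by~\eqref{eq:score} with
$s_0=0$. Hence
\[
\E[D_t\ell_t]\le p\,\alpha S\,\E c_t\le p\,h(p)S ,
\]
which gives the per-round bound. Round $0$ gains at least
$p(\Delta-\alpha c_0S)$. This is positive, since either $\alpha=0$ or
$\alpha c_0S<h(p)S\le\Delta$. \qed
\end{proof}

\subsection{The Disproof}

\begin{theorem}\label{thm:false}
Fix any admissible parameters.
\begin{enumerate}
\item[(a)] Without refilling, always cheating is profitable from the start
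whenever $\delta>1-\Delta/S$. For every $\delta\in(0,1)$, it is profitable at
some reachable history.
\item[(b)] If~\eqref{eq:claimed} holds for some $\delta^*\in(0,1)$ and
$\pbr\in[\pl,1]$, then rate $\pbr$ is profitable from the start for every
$\delta\in(0,1)$, with or without refilling.
\end{enumerate}
In particular, the Main Theorem of~\cite{syc} is false.
\end{theorem}
\begin{proof}
(a) The first assertion is Lemma~\ref{lem:budget} with $S'=S$. The second is
clear if $\alpha=0$, so let $\alpha>0$. A provider who cheats in the first $n$
rounds is caught in all of them with probability at least $c_0^n$. Every
detection after the first removes a fraction $\alpha$ of the stake, so at most
$(1-\alpha)^{n-1}S$ remains. For large $n$ this is less than $\Delta$, and
Lemma~\ref{lem:budget} applies.

(b) Since $\Delta>0$, equation~\eqref{eq:claimed} forces $h(\pbr)>0$. Its last
factor then exceeds $1$, so $h(\pbr)S<\Delta$. Apply Lemma~\ref{lem:rate}.

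Finally, rate $1$ lies in $[\pl,1]$, and every interval $[\delta^*,1)$ contains
a $\delta>1-\Delta/S$. Thus (a) contradicts the Claim already at the initial
history. \qed
\end{proof}

\paragraph{Where the original argument fails.}
The proof in~\cite{syc} evaluates rate $p$ by the per-round payoff
$r+p(\Delta-h(p)S)$. By~\eqref{eq:claimed}, this exceeds $r$ at $p=\pbr$. The
proof offsets the excess with a further charge $h(\pbr)^2SA_\tau(\delta)$,
attributed to vesting. No payment in~\eqref{eq:payoff} corresponds to that
charge. Vesting keeps existing stake slashable during withdrawal, but it levies
no second fine for a past query. Allowing past queries to be audited would not
help either, because Lemma~\ref{lem:budget} is indifferent to when the stake is
taken.

\subsection{Numerical Instances}

\begin{example}[The calibration of \cite{syc}]\label{ex:stress}
Take the stress parameters of~\cite[Tables~1 and~5]{syc}:
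\[
\begin{gathered}
c_0=0.2,\quad \beta=0.5,\quad \alpha_0=0.1,\quad \alpha_1=0.4,\quad \tau=200,\\
\mu(p)=0.45\sqrt p,\quad \Delta=0.25r,\quad S=0.3r .
\end{gathered}
\]
The right side of~\eqref{eq:foc} stays below $\Delta$ on $(0,1]$, so $\pbr=1$
and $h(1)=0.2125$. Equation~\eqref{eq:claimed} gives
$A_{200}(\delta^*)\approx13.749$, that is, $\delta^*\approx0.9322$. This is the
value reported in~\cite{syc}. At $\delta=0.95$, honesty earns $20r$, whereas
always cheating earns at least $25r-0.3r=24.7r$. With refilling, it still earns
at least $20(1.25-0.06375)r>23.7r$.
\end{example}

\begin{example}[An interior best response]\label{ex:interior}
Take $z_t=X_t$, any $\lambda$ and $\pi_0$, and
\[
\begin{gathered}
S=800,\quad \Delta=41,\quad r=164,\quad c_0=\tfrac{39}{80},\quad
\beta=\tfrac1{40},\\
\alpha_0=\tfrac1{10},\quad \alpha_1=0,\quad \tau=1,\quad \pl=\tfrac14 .
\end{gathered}
\]
Then $h(p)S=39+2p$. Equation~\eqref{eq:foc} reads $41=39+4\pbr$, so $\pbr=1/2$.
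Equation~\eqref{eq:claimed} reads $41=40+2\delta^*$, so $\delta^*=1/2$. Both
equations hold exactly, yet by Lemma~\ref{lem:rate} rate $1/2$ gains at least
$1/2$ in every round.
\end{example}

The protocol in the Claim has no ejection rule. Appendix~\ref{app} shows that
Example~\ref{ex:interior} remains a counterexample if providers are ejected once
their stake falls below $S/10$.

\subsection{A Bound for History-Dependent Rules}

The memoryless gap theorem~\cite[Thm.~1]{syc} is correct, and it does not need
memorylessness.

\begin{proposition}\label{prop:class}
Consider any history-dependent audit and slashing rule with
payoffs~\eqref{eq:payoff}, no refilling and no ejection. Suppose that
$0\le\ell_t\le S_t$ and $c_t\ell_t\le\kappa S_t$ at every history, where
$\kappa\in(0,1]$. Then always cheating is profitable from the start unless
\begin{equation}\label{eq:necessary}
\kappa S\ge\Delta\Bigl(1+\frac{\delta\kappa}{1-\delta}\Bigr).
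\end{equation}
\end{proposition}
\begin{proof}
We have $\E S_t\ge(1-\kappa)^tS$. The expected discounted slashes are therefore
\[
\sum_{t\ge0}\delta^t\,\E[S_t-S_{t+1}]
=S-(1-\delta)\sum_{t\ge0}\delta^t\,\E S_{t+1}
\le\frac{\kappa S}{1-\delta+\delta\kappa}.
\]
Comparing this with the savings $\Delta/(1-\delta)$ gives~\eqref{eq:necessary}.
\qed
\end{proof}

For a constant audit rate $c$ and slashing fraction $\alpha$, the choice
$\kappa=c\alpha$ recovers~\cite[Thm.~1]{syc}. The adaptive mechanism is covered
by $\kappa=1$. In~\eqref{eq:necessary} the factor that grows with patience
multiplies the saving, whereas in~\eqref{eq:claimed} it multiplies the penalty.

\section{Two Changes to the Mechanism}

By Lemma~\ref{lem:budget}, deterring arbitrarily patient providers requires
penalties that reach beyond the initial stake. We consider two sources of such
penalties.

\paragraph{Refilling.}
As in~\cite{qazi}, a slashed provider must restore its stake to $S$ before
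serving again. The slash is charged once, through~\eqref{eq:payoff}. We assume
that the provider has the funds to do so. As in~\cite{syc}, the cost of locked
capital enters only through $\delta$.

\paragraph{Suspension.}
Fix an integer $m\ge0$. After a detection in round $t$, the provider receives no
queries and earns $0$ in rounds $t+1,\dots,t+m$. The stake, score and posterior
do not change during those rounds.

\medskip
In the modified protocols, a provider that requests withdrawal or declines a
required refill \emph{exits}: it receives no further queries and earns $0$ from
then on. This prevents it from serving against a slashable balance that is
running down to zero. A provider cannot return under a new identity. Neither
change affects an honest provider, who is still audited at rate $c_0$.

\section{Equilibrium Analysis}

\subsection{Stationary Deviations}

Write $x^+=\max\{x,0\}$ and $b=\min\{\beta,1-c_0\}$. For $\delta\in[0,1]$,
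define
\begin{gather*}
\theta(\delta)=\frac{\delta\lambda}{1-\delta+\delta\lambda},\qquad
k(\delta)=c_0+b\,\theta(\delta)\,\mu(\pl),\\
F(\delta)=S\Bigl[\alpha_0k(\delta)
+\alpha_1\Bigl(k(\delta)-\frac{1-\delta}{\pl}\Bigr)^{+}\Bigr].
\end{gather*}

\begin{theorem}\label{thm:stationary}
With refilling and no suspension, the protocol is SPIC against stationary
deviations whenever $\Delta\le F(\delta)$. If also $c_0+\beta\le1$, the
following hold.
\begin{enumerate}
\item[(a)] If $\Delta<h(\pl)S$, then
$\delta^\dagger=\min\{\delta\in[0,1]:F(\delta)\ge\Delta\}$ is less than $1$, and
the protocol is SPIC against stationary deviations for all
$\delta\ge\delta^\dagger$. This threshold is nonincreasing in
$S,c_0,\beta,\lambda,\alpha_0,\alpha_1,\pl$ and nondecreasing in $\Delta$.
\item[(b)] If $\Delta\ge h(\pl)S$, then rate $\pl$ is profitable for every
$\delta$.
\item[(c)] If $\alpha_1=0$, the condition $\Delta\le F(\delta)$ is also
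necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a history, count time from it, and let the provider follow a rate
$p\ge\pl$. Put $N=\sum_t\delta^tD_t$. Since $s_t\in[0,1]$, we have
$c_t\ge c_0+bs_t$. Also
$(1-\delta)\sum_t\delta^t(1-(1-\lambda)^t)=\theta(\delta)$.
So~\eqref{eq:score} gives
\[
\frac{1-\delta}{p}\,\E N=(1-\delta)\sum_{t\ge0}\delta^t\,\E c_t
\ge c_0+b\,\theta(\delta)\mu(p)\ge k(\delta).
\]
Every detection costs at least $\alpha_0S$, and every detection after the first
costs a further $\alpha_1S$. The first detection contributes at most $1$ to $N$.
The expected discounted slashes are therefore at least
\[
\alpha_0S\,\E N+\alpha_1S\,(\E N-1)^+\ \ge\ \frac{p}{1-\delta}\,F(\delta).
\]
The savings are worth $p\Delta/(1-\delta)$, so the gain is at most $0$ when
$\Delta\le F(\delta)$.

Now let $c_0+\beta\le1$, so that $b=\beta$ and $c_t=c_0+\beta s_t$. The function
$F$ is continuous and nondecreasing, with $F(1)=h(\pl)S$. It is also
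nondecreasing in each of $S,c_0,\beta,\lambda,\alpha_0,\alpha_1,\pl$. This
proves (a). Part (b) is Lemma~\ref{lem:rate}. For (c), take the initial history
and $p=\pl$. When $\alpha_1=0$, every inequality in the first paragraph is then
an equality. \qed
\end{proof}

Patience helps here because suspicion takes time to accumulate. A threshold
exists when the steady-state penalty exceeds the saving at the lowest rate
$\pl$. Equation~\eqref{eq:claimed} requires the reverse inequality at $\pbr$.

\subsection{All Deviations}

\begin{theorem}\label{thm:all}
Let the suspension length be $m\ge0$. Put $L=\alpha_0S$ with refilling and $L=0$
without it. The modified protocol is SPIC against all strategies if and only if
\begin{equation}\label{eq:exact}
\Delta\le c_0\bigl(L+rA_m(\delta)\bigr).
\end{equation}
If $c_0L<\Delta<c_0(L+mr)$, this means $\delta\ge\delta^\circ$, where
$\delta^\circ\in(0,1)$ is the unique value giving equality in~\eqref{eq:exact}.
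\end{theorem}
\begin{proof}
Exit can be ignored, since replacing it by honest service replaces zeros by
nonnegative payoffs. A suspended provider has no other choice to make. So fix a
history at which the provider serves, count time from it, and set $X_t=0$ in
suspended rounds.

Put $R=rA_m(\delta)$. A detection in round $t$ forfeits rewards worth
$\delta^tR$. Different suspensions are disjoint, because a suspended provider
cannot be caught. Hence on every play
\[
\sum_{t\ge0}\delta^tu_t=\frac r{1-\delta}
+\sum_{t\ge0}\delta^t\bigl(\Delta X_t-D_t(\ell_t+R)\bigr).
\]
Given the past and $X_t$, the mean of $D_t$ is $c_tX_t$. All terms are bounded,
so the gain of any strategy equals
\begin{equation}\label{eq:identity}
\sum_{t\ge0}\delta^t\,\E\Bigl[X_t\bigl(\Delta-c_t(\ell_t+R)\bigr)\Bigr].
\end{equation}
We always have $c_t\ge c_0$ and $\ell_t\ge L$. Under~\eqref{eq:exact}, no term
of~\eqref{eq:identity} is positive, which proves sufficiency.

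Suppose that~\eqref{eq:exact} fails. By~\eqref{eq:identity}, cheating once at a
history gains $\Delta-c_t(\ell_t+R)$. It suffices to reach histories at which
$(c_t,\ell_t)$ is arbitrarily close to $(c_0,L)$.

With refilling, play honestly from the start. Then $c_t=c_0$, clean audits occur
infinitely often almost surely, and $\rho_t\to0$. Thus $\ell_t\to\alpha_0S$.

Without refilling, first cheat until caught $n$ times. This leaves
$\ell_t\le\alpha(1-\alpha)^{n-1}S$, which tends to $0$ as $n\to\infty$. Then
play honestly, which keeps the stake fixed and drives $c_t$ to $c_0$.

The last assertion holds because, for $m\ge1$, the function $A_m$ increases
strictly and continuously from $0$ to $m$ on $[0,1]$. \qed
\end{proof}

Sufficiency uses no property of the signal. Condition~\eqref{eq:exact} does not
involve $\beta$, $\lambda$, $\alpha_1$, $\pi_0$ or $\tau$. The reason is that an
honest provider is never slashed, so harsher future audits and slashes cost
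nothing to a provider who cheats once and then stops. For $m=0$ with refilling,
the condition is just the one-round test $\Delta\le c_0\alpha_0S$.

\subsection{Parameter Selection}

With refilling and $\alpha_0>0$, condition~\eqref{eq:exact} is equivalent to
\[
S\ge\frac1{\alpha_0}\Bigl(\frac{\Delta}{c_0}-rA_m(\delta)\Bigr).
\]
This requirement is nonincreasing in $\delta$ and never exceeds
$\Delta/(c_0\alpha_0)$. The modified protocol thus has the bounded stake as
$\delta\to1$ that~\cite[Cor.~1]{syc} sought. Suspension also supplies a real
payment to stand behind the extra term in~\eqref{eq:claimed}.

\begin{corollary}\label{cor:equation}
Assume refilling, suspension for $m=\tau$ rounds, and $\Delta\le r$. Let
$h_0=c_0\alpha_0$, and suppose that $\delta^*\in(0,1)$ solves
$\Delta=h_0S(1+h_0A_\tau(\delta^*))$. Then the modified protocol is SPIC against
all strategies for every $\delta\ge\delta^*$.
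\end{corollary}

\section{Evaluation}

Table~\ref{tab} substitutes the representative parameters
of~\cite[Table~2]{syc} into our theorems. In its second row, $\theta=19/69$ and
$k>0.0295$. In its last row, $A_{200}(0.95)>18.99$. No simulation is involved.

\begin{table}[h]
\centering
\caption{Stake sufficient for SPIC at $\delta=0.95$ and $\Delta=0.25r$, with
$c_0=0.01$, $\beta=0.5$, $\lambda=0.02$, $\pl=0.1$, $\alpha_0=0.2$,
$\alpha_1=0.3$ and $\mu(p)=0.45\sqrt p$.}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llrl}
\toprule
Protocol & Deviations & $S/r$ & By\\
\midrule
Unmodified & stationary & none suffices & Theorem~\ref{thm:false}\\
Refilling & stationary & $43$ & Theorem~\ref{thm:stationary}\\
Refilling & all & $125$ & Theorem~\ref{thm:all}\\
Refilling, suspension $m=200$ & all & $30.1$ & Theorem~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{table}

At the stress parameters of Example~\ref{ex:stress}, refilling is unnecessary.
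With $m=200$ and $L=0$, condition~\eqref{eq:exact} reads
$A_{200}(\delta)\ge1.25$, which holds for all $\delta\ge0.56$.

\section{Conclusion}

The Main Theorem of~\cite{syc} is false, so the finite-horizon guarantee, stake
requirements and audit budgets derived from it are unsupported for the
unmodified mechanism. The memoryless gap theorem of that paper stands, and its
signal measurements are unaffected. A valid threshold can be recovered by
refilling the stake or by withholding future work, under the conditions of
Theorems~\ref{thm:stationary} and~\ref{thm:all}. We have not treated false
accusations, collusion, or providers who evade suspension by changing identity.

\appendix
\section{Remaining Proofs}\label{app}

\begin{proof}[of Corollary~\ref{cor:equation}]
The equation gives $h_0S<\Delta\le r$. Since $h_0\le c_0$, it follows that
$h_0^2S\le c_0r$. For $\delta\ge\delta^*$ we obtain
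\[
\Delta=h_0S+h_0^2SA_\tau(\delta^*)\le c_0\bigl(\alpha_0S+rA_\tau(\delta)\bigr),
\]
which is~\eqref{eq:exact}. \qed
\end{proof}

\paragraph{Example~\ref{ex:interior} with ejection.}
Suppose that the stake is not refilled and that the provider is ejected for good
once its stake is below $S/10$. Each detection multiplies the stake by $0.9$,
and $0.9^{21}>0.1$. Rounds $0,\dots,21$ are therefore played as before, and in
them rate $1/2$ gains at least $1/2$ in total. Every later round pays at least
$0$, because a slash is at most $80<r$. At $\delta=\delta^*=1/2$, the gain is
thus at least
\[
\frac12-\frac{r\delta^{22}}{1-\delta}=\frac12-\frac{328}{2^{22}}>0 .
\]

\begin{thebibliography}{9}
\bibitem{becker}
Becker, G.S., Stigler, G.J.: Law enforcement, malfeasance, and compensation of
enforcers. Journal of Legal Studies \textbf{3}(1), 1--18 (1974)
\bibitem{belenkiy}
Belenkiy, M., Chase, M., Erway, C.C., Jannotti, J., K\"up\c{c}\"u, A.,
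Lysyanskaya, A.: Incentivizing outsourced computation. Technical Report
CS-08-05, Brown University (2008)
\bibitem{harrington}
Harrington, W.: Enforcement leverage when penalties are restricted. Journal of
Public Economics \textbf{37}, 29--53 (1988)
\bibitem{lin}
Lin, Y., Zhang, Z.: A compute center anyone can join: A peer-to-peer system for
AI inference. arXiv:2611.01865 (2026)
\bibitem{qazi}
Qazi, M.: A repeated-game framework for incentives in decentralized
infrastructure protocols. arXiv:2608.12576 (2026)
\bibitem{syc}
Shang, Z., Yu, Y., Chen, K.: Repeated-game security for restaking-based
verifiable inference. arXiv:2608.09055 (2026)
\bibitem{shapiro}
Shapiro, C., Stiglitz, J.E.: Equilibrium unemployment as a worker discipline
device. American Economic Review \textbf{74}(3), 433--444 (1984)
\end{thebibliography}

\end{document}
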